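# A Penalty Method with Lagrange Multiplier Expressions for Strong Stationarity in Bilevel Optimization with Linear and Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagrange multiplier expressions turn a bilevel problem into a single-level problem in the original variables. Huang, Nie, Wang and Zhong state that a penalty method for this reformulation has strongly stationary limits. We show that their constraint qualification fails whenever the lower-level solution varies continuously, and that it cannot simply be dropped. We then give a new penalty algorithm in the same variables, which also allows linear matrix inequalities in the lower level. It uses approximate first-order points of smooth unconstrained problems, together with randomized convex subproblems.

Suppose the data and the multiplier expression are $C^1$, the objective is bounded below, Slater's condition holds, the start is feasible and the iterates are bounded. Then all accumulation points are feasible. If they are regular, as they are for strongly convex lower levels with nondegenerate constraints, the penalty parameter stays bounded. In that case, almost surely, those that satisfy Guignard's condition are strongly stationary. Guignard's condition cannot be weakened.

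## 1 Introduction

In a bilevel problem, a *leader* optimizes while anticipating the optimal reply of a *follower*. Hyperparameter learning is a typical case: the leader chooses the weights of a training loss, and the follower fits a classifier. The follower's constraints are linear for support vector machines (SVMs). They include a matrix inequality when a positive semidefinite matrix is learned.

We study the problem
$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^p}\ F(x,y)\quad s.t.\quad y\in S(x),\tag{1.1}$$
where $S(x)$ is the solution set of
$$(P_x):\qquad \min_y\ f(x,y)\quad s.t.\quad g(x,y):=Ay-b(x)\succeq0 .$$
Here $A$ is a linear map into the space $\mathbb S$ of symmetric $m\times m$ matrices with a fixed block-diagonal pattern. Blocks of size one give the linear constraints of [1]. We call this the *diagonal case*.

Write $z=(x,y)$ and $h=\nabla_yf$. The Karush–Kuhn–Tucker (KKT) conditions of $(P_x)$ are
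$$h(z)=A^*\lambda,\qquad 0\preceq g(z)\perp\lambda\succeq0 .\tag{1.2}$$
Using (1.2) in place of $y\in S(x)$ gives a mathematical program with equilibrium constraints (MPEC). Huang, Nie, Wang and Zhong [1] remove $\lambda$ by a Lagrange multiplier expression (LME) and penalize complementarity. Their main result [1, Theorem 3.5] makes two claims about a convergent sequence of iterates. First, a feasible limit is strongly (S-) stationary under a condition called MFCQ-LME-R, modeled on [2]. Second, the limit is feasible if all subproblems are solved globally.

Much is known for MPECs with scalar complementarity. Smoothing and penalty methods have Clarke (C-) stationary limits under regularity assumptions [3–5]. The S-stationarity results in [4, 5] need MPEC-LICQ, second-order conditions and upper-level strict complementarity. Recent work obtains Mordukhovich stationarity under MPEC-MFCQ [6], and Bouligand stationarity under an additional second-order condition [7]. The methods in [8, 9] reach Bouligand stationary points by searching among finitely many complementarity branches.

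Semidefinite complementarity has no such finite decomposition. Its optimality conditions are studied in [10, 11], and the smoothing method of [12] has C-stationary limits. We know of no earlier method that is proved to reach S-stationary points in this setting from first-order solves and convex subproblems.

The contributions of this paper are the following.

- We show that MFCQ-LME-R fails whenever the lower-level solution varies continuously. The first claim of [1, Theorem 3.5] then says nothing. For nonconvex $f$ it can be false.
- We give a penalty algorithm without multiplier variables, for any $C^1$ LME and for semidefinite constraints. Under Assumption 2.2 and for bounded iterates, we prove feasibility without global solves. If the accumulation points are regular, the penalty parameter is bounded, and almost surely those satisfying Guignard's condition are S-stationary.
- We show that Guignard's condition is necessary. For Lipschitz derivatives and each fixed penalty parameter, we bound the expected number of iterations spent near C-stationary points that satisfy this condition but are not S-stationary. The bound is polynomial in the dimension and in condition numbers of those points.

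Several ingredients come from earlier work. Multiplier functions with automatic penalty updates go back to Glad and Polak [13]. In the diagonal case, the residual (2.4) is that of de André and Silva [14]. Keeping a feasible point as a safeguard is a device used in [15]. The random perturbation in (3.4) follows the idea of the isolation lemma [16].

**Notation**

We use Euclidean and Frobenius norms, and operator norms for linear maps. A prime denotes a derivative. A star denotes the adjoint of a map, or the dual of a cone (the functionals that are nonnegative on it). We write $X\circ Y=(XY+YX)/2$, and $\Pi$ for the projection onto the positive semidefinite cone. Pairs in $\mathbb S^2$ are treated as block-diagonal matrices, and eigenbases are chosen blockwise. Let
$$\mathcal C=\{(X,Y)\in\mathbb S^2:\ 0\preceq X\perp Y\succeq0\},\qquad \Delta=\{Y\in\mathbb S^2:\ Y\succeq0,\ \operatorname{tr}Y\le1\}.$$
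For every $\theta>0$, we have $(X,Y)\in\mathcal C$ if and only if $Y=\Pi(Y-\theta X)$.

## 2 Equations for KKT Sets

Let $\mathcal K$ be the set of $z$ for which (1.2) holds with some $\lambda$.

**Definition 2.1.** *A map $\tau:\mathbb R^{n+p}\to\mathbb S$ is an LME if $\lambda=\tau(z)$ for every solution $(z,\lambda)$ of (1.2).*

**Assumption 2.2.** *The maps $F,h,b$ and the LME $\tau$ are $C^1$, $F$ is bounded below, and $\mathcal K\ne\emptyset$. For every $x$ there is $y$ with $g(x,y)\succ0$.*

Call the constraints *nondegenerate* at $z$ if $A^*\lambda=0$ and $g(z)\circ\lambda=0$ imply $\lambda=0$. If this holds wherever $g(z)\succeq0$, then
$$\tau(z)=\operatorname*{argmin}_{\lambda\in\mathbb S}\ \|h(z)-A^*\lambda\|^2+\|g(z)\circ\lambda\|^2+\|\Pi(-g(z))\|^2\|\lambda\|^2\tag{2.1}$$
is a $C^1$ LME. Indeed, the quadratic is strictly convex with $C^1$ coefficients, and it vanishes at a multiplier. See [13, 17, 18] for constructions of this kind.

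Put $\phi=h-A^*\tau$ and $\psi=g\circ\tau$. The single-level problem is
$$\min_z\ F(z)\quad s.t.\quad \phi(z)=0,\quad (g(z),\tau(z))\in\mathcal C .\tag{2.2}$$
Its feasible set is $\mathcal K$. Under Assumption 2.2 it coincides with (1.1) when $f(x,\cdot)$ is convex.

In the diagonal case, the algorithm of [1] computes approximate KKT points of
$$\min_z\ F(z)+\theta\,g(z)^\top\tau(z)\quad s.t.\quad\phi(z)=0,\ g(z)\ge0,\ \tau(z)\ge0\tag{2.3}$$
for increasing $\theta$. At $z^*\in\mathcal K$, the condition MFCQ-LME-R has two parts.

- The gradients of all $\phi_j$, of the $g_i$ with $\tau_i>0$, and of the $\tau_i$ with $g_i>0$ are linearly independent.
- Some $d$ orthogonal to these gradients satisfies $\nabla g_i^\top d>0$ and $\nabla\tau_i^\top d>0$ whenever $g_i=\tau_i=0$.

**Proposition 2.3.** *In the diagonal case with $m\ge1$, let MFCQ-LME-R hold at $z^*\in\mathcal K$. Then $z^*$ has a neighborhood $U$ such that $\{x:(x,y)\in\mathcal K\cap U\text{ for some }y\}$ has measure zero. In particular, the condition fails if $(P_x)$ has solutions $y(x)\to y^*$ as $x\to x^*$.*

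*Proof.* Let $q\in\{g_1,\tau_1\}$ vanish at $z^*$. Then $\nabla\phi_1,\dots,\nabla\phi_p,\nabla q$ are independent at $z^*$. This follows from the first part of the condition if only one of $g_1,\tau_1$ vanishes, and from the existence of $d$ if both do. So $\{\phi=0,\ q=0\}$ is locally a $C^1$ manifold of dimension $n-1$. Since $g_1\tau_1=0$ on $\mathcal K$, at most two such manifolds cover $\mathcal K$ near $z^*$. Their projections to $\mathbb R^n$ are null sets. ∎

MPEC-MFCQ and MPEC-LICQ, when written for (2.2), are stronger than MFCQ-LME-R, so they fail as well. The next example shows that the condition cannot just be deleted.

**Example 2.4.** Let $F=x^2/2$, $f=(y-x)^2/2$ and $g=y$, so that $\mathcal K=\{y=\max(x,0)\}$. With $\ell=y-x-(x-1)^2$, the polynomial $\tau=(y-x)(1-\ell y)$ is an LME, and $\phi=\ell y(y-x)$.

Near $(1,1)$, the feasible set of (2.3) consists of the line $y=x$ and the parabola $\ell=0$. On the parabola, with $u=x-1$, the objective is $(1+u)^2/2+\theta u^2(1+u+u^2)$. For large $\theta$ it has a strict local minimizer $u\sim-1/(2\theta)$. This gives a KKT point of (2.3), since $\nabla\phi\neq0$ and $g,\tau>0$ there. These points tend to $(1,1)$, where $\mathcal K$ is locally a line along which $F$ has nonzero slope.

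**Example 2.5.** The statement of [1, Theorem 3.5] allows nonconvex $f$. Let $x,y\in\mathbb R^2$, $g=y$ and $f=y_1y_2+\|x\|^2(y_1-y_2)$. If $x\ne0$, then (1.2) forces $\lambda_1>0$, $y_1=0$ and $\lambda_2<0$, which is impossible. Hence $\mathcal K=\{x=0,\ y\ge0,\ y_1y_2=0\}$, and $\tau=h+x$ is an LME with $\phi=-x$. MFCQ-LME-R holds at the origin with $d=(0,0,1,1)$.

For $F=\|y-(1,1)\|^2/2$, the points $x=0$, $y_1=y_2=1/(1+2\theta)$ are KKT points of (2.3). They tend to the origin, which has feasible descent directions and so is not S-stationary. The proof in [1] asserts the signs of the limiting multipliers without justification.

We therefore leave (2.3) and work with the residuals
$$R_\theta=h-A^*\Pi(\tau-\theta g)=\phi+A^*\big(\tau-\Pi(\tau-\theta g)\big),\qquad \rho=\|\phi\|+\|\tau-\Pi(\tau-g)\|.\tag{2.4}$$
The map $R_\theta$ has only $p$ components and vanishes on $\mathcal K=\{\rho=0\}$.

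## 3 A Penalty Algorithm for solving (2.2)

Assumption 2.2 is in force from now on. Fix $z\in\mathcal K$, and let $Q$ be the orthogonal projector onto the kernel of $\tau(z)-g(z)$. With all maps evaluated at $z$, define
$$Bd=\big(Q(g'd)Q,\ Q(\tau'd)Q\big),\qquad\mathcal N=\{d:\phi'd=0,\ \psi'd=0\},\qquad L=\{d\in\mathcal N:Bd\succeq0\}.$$
The tangent cone $T$ of $\mathcal K$ at $z$ is contained in $L$.

Call $(\mu,\nu)\in\mathbb S^2$ *compatible* if $g\circ\mu=\tau\circ\nu$. In a common eigenbasis of $g$ and $\tau$, with eigenvalues $g_i$ and $\tau_i$, this reads $(g_i+g_j)\mu_{ij}=(\tau_i+\tau_j)\nu_{ij}$. Equivalently, for some $W\in\mathbb S$,
$$\mu=\tau\circ W+Y_1,\qquad\nu=g\circ W+Y_2,\qquad Y=(Y_1,Y_2)=(Q\mu Q,Q\nu Q).\tag{3.1}$$
In that case $g'^*\mu+\tau'^*\nu=\psi'^*W+B^*Y$. A compatible pair is a *C-pair* if $\langle Y_1,Y_2\rangle\ge0$ in each diagonal block. It is an *S-pair* if $Y\succeq0$.

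**Definition 3.1.** *The point $z$ is C-stationary (S-stationary) if $\nabla F=\phi'^*v+g'^*\mu+\tau'^*\nu$ for some $v\in\mathbb R^p$ and some C-pair (S-pair) $(\mu,\nu)$.*

These are the notions of [10], applied blockwise. In the diagonal case, S-stationarity agrees with [1, Definition 3.2]. It means that $\nabla F$ lies in
$$\mathcal M=\{\phi'^*v+\psi'^*W+B^*Y:\ v\in\mathbb R^p,\ W\in\mathbb S,\ Y\succeq0\}.$$

**Definition 3.2.** *Guignard's condition holds at $z$ if $T^*\subseteq\mathcal M$. The point $z$ is regular if $(v,\mu)=0$ is the only solution of*
$$h'^*v+g'^*\mu=0\tag{3.2}$$
*for which $(\mu,Av)$ is a C-pair. MPEC-LICQ holds at $z$ if $(v,\mu)=0$ is the only solution for which $(\mu,Av)$ is compatible.*

From here on, MPEC-LICQ has this meaning. Like regularity, it concerns the system (1.2) and does not involve $\tau'$, so Proposition 2.3 does not affect it.

**Proposition 3.3.**

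*(i) Suppose $\nabla^2_{yy}f(z)\succeq0$ and the constraints are nondegenerate at $z\in\mathcal K$. If $h'^*v=0$ and $\tau\circ Av=0$ imply $v=0$, then $z$ is regular. In particular, this holds if $\nabla_{yy}^2f(z)\succ0$.*

*(ii) MPEC-LICQ implies regularity and Guignard's condition, for every $C^1$ LME.*

*(iii) Let $f,b$ be $C^\infty$. For almost every $(u,C)\in\mathbb R^p\times\mathbb S$, the problem with data $f-u^\top y$ and $b+C$ satisfies MPEC-LICQ at all solutions $(z,\lambda)$ of (1.2), with $\lambda$ in place of $\tau(z)$.*

The converse of (ii) is false. Take $f=\frac12(y_1-x)^2+\frac12(y_2-x)^2$, $g=y$ and $\tau=(y_2-x,\ y_1-x)$. The origin is regular by (i). Guignard's condition holds there, since $L=\operatorname{conv}T$ and $L^*=\mathcal M$ by Farkas' lemma. But (1.2) has six active constraints in five variables.

**The penalty function.** For $\eta>0$, let
$$\sigma_\eta(u)=\int_0^u\min\{1,\max\{0,w/\eta\}\}\,dw,$$
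and let $\sigma_\eta$ act on $\mathbb S$ through eigenvalues. Then $\|\sigma_\eta(U)-\Pi(U)\|\le\sqrt m\,\eta/2$. Given $\theta_t\ge1$, put $\eta_t=(t\theta_t)^{-2}$ and
$$\tilde R_t=h-A^*\sigma_{\eta_t}(\tau-\theta_tg),\qquad P_t=F+\theta_t^2\sqrt{\|\tilde R_t\|^2+\eta_t^2},\qquad E_\theta=F+\theta^2\|R_\theta\|.$$
The function $P_t$ is $C^1$. With $a=1+\sqrt m\|A\|/2$, it satisfies
$$|P_t-E_{\theta_t}|\le a/t^2 .\tag{3.3}$$

**The search directions.** Let $z$ be arbitrary and $1\le k\le m$. Define $B$ as above, but let $Q$ project onto $k$ eigenvectors of $\tau(z)-g(z)$ whose eigenvalues are smallest in modulus. Put
$$V(d)=\|\phi'd\|+\|\psi'd\|+\operatorname{dist}(Bd,\Delta).$$
For $M\ge1$ and $\zeta\in\mathbb S^2$, let $d(z,k,M,\zeta)$ solve the convex problem
$$\min_{\|d\|\le M}\ \nabla F(z)^\top d+M^{-1}\langle\zeta,Bd\rangle+M\,V(d).\tag{3.4}$$
This is a semidefinite program.

**Algorithm 1** A penalty method for (2.2)

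*Input:* $z^0\in\mathcal K$, $\theta_1=1$ and positive tolerances $\varepsilon_t\to0$. For $t=1,2,\dots$:

1. Draw $\zeta^t\in\mathbb S^2$, independently of the past, with independent coordinates uniform on $[-1,1]$ in a fixed orthonormal basis.
2. Form the candidates $z^0$, $z^{t-1}$ and $z^{t-1}+s\,d(z^{t-1},k,M,\zeta^t)$, where $1\le k\le m$ and $M,1/s$ are powers of two in $[1,t]$. Let $w^t$ be a candidate with the least value of $P_t$.
3. Find $z^t$ with $P_t(z^t)\le P_t(w^t)$ and $\|\nabla P_t(z^t)\|\le\varepsilon_t$.
4. Set $\theta_{t+1}=\theta_t$ if $\rho(z^t)\le t^{-2}$, and $\theta_{t+1}=2\theta_t$ otherwise.

Step 3 is possible by Ekeland's principle. All choices are assumed to depend measurably on the draws made so far. Iteration $t$ solves at most $m(1+\log_2t)$ problems (3.4). By (3.3), $F(z^t)\le F(z^0)+a/t^2$, so the iterates are bounded if $F$ is coercive.

The main result follows. Its proof, and the other proofs for this section, are in the Appendix.

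**Theorem 3.4.** *Let Assumption 2.2 hold, and consider the runs of Algorithm 1 in which $\{z^t\}$ is bounded.*

*(i) Every accumulation point lies in $\mathcal K$.*

*(ii) If all accumulation points are regular, then $\theta_t$ is eventually constant. Whenever $\theta_t$ is eventually constant, $\rho(z^t)\le t^{-2}$ for large $t$, the values $F(z^t)$ converge, and every accumulation point is C-stationary.*

*(iii) Almost surely, if $\theta_t$ is eventually constant, then every accumulation point that satisfies Guignard's condition is S-stationary.*

In particular, if MPEC-LICQ holds at the accumulation points, then almost surely all of them are S-stationary. The condition in (iii) is optimal, by the classical argument of Gould and Tolle [19].

**Proposition 3.5.** *If Guignard's condition fails at $z^*\in\mathcal K$, there is a coercive $C^1$ function $F$ such that $z^*$ is not S-stationary and every run with $z^0=z^*$ converges to $z^*$.*

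Part (iii) has a quantitative form. We recall from [20] that for each $U\in\mathbb S$ there is $c_U$ with
$$\|\Pi(U+H)-\Pi(U)-\Pi'(U;H)\|\le c_U\|H\|^2\quad\text{for all }H .\tag{3.5}$$
At a point of $\mathcal K$, form $V$ with the kernel projector, and put $\mathcal D=\{d:V(d)=0\}$. Let $B^\dagger$ be the pseudoinverse of the restriction of $B$ to $\mathcal N$.

**Definition 3.6.** *A C-stationary point $z^*$ that satisfies Guignard's condition is a $\kappa$-trap if:*

*(a) $\nabla F(z^*)^\top d\le-1/\kappa$ for some $d\in\mathcal D$;*

*(b) $\|B^\dagger\|\le\kappa$, and $\operatorname{dist}(d,\mathcal D)\le\kappa V(d)$ for all $d$;*

*(c) the nonzero eigenvalues of $U=\tau(z^*)-g(z^*)$ have modulus at least $1/\kappa$, and $c_U\le\kappa$;*

*(d) the derivatives of $F,\phi,\psi,g,\tau$ have norm at most $\kappa$ within distance one of $z^*$.*

Every C-stationary point that satisfies Guignard's condition and is not S-stationary is a $\kappa$-trap for large $\kappa$. This is shown in the proof of Theorem 3.4(iii).

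**Theorem 3.7.** *Let Assumption 2.2 hold. Let $Z$ be a ball, and let $\theta,\kappa$ be powers of two with $\kappa\ge\max\{4,\theta,\|A\|,2\dim\mathbb S\}$. There are $r,s\in(0,1)$ with the following property. The expected number of $t$ such that $\theta_t=\theta$ and $z^{t-1}$ is within distance $r$ of some $\kappa$-trap in $Z$ is at most*
$$\frac{2+8\kappa\,\big(F(z^0)-\inf F+4a\big)}{s}.$$
*If the derivatives in (d) are $\Gamma$-Lipschitz within distance one of $Z$, with $\Gamma\ge1$, then one can take $r,s\ge(\kappa\Gamma)^{-c}$ for an absolute constant $c$.*

## 4 Application: Hyperparameter Optimization

Take training points $a_i$ with labels $\ell_i\in\{\pm1\}$, where both labels occur. In the SVM model of [1], the leader chooses weights $e^{c_i}$. We add a convex quadratic term to the classifier, so that the follower solves
$$\begin{cases}\min\limits_{W,w,w_0,\xi}&\frac12\|W\|^2+\frac12\|w\|^2+\frac12\sum_ie^{c_i}\xi_i^2\\ \ \ s.t.&\ell_i(a_i^\top Wa_i+w^\top a_i+w_0)\ge1-\xi_i\ \ \forall i,\qquad W\succeq0 .\end{cases}\tag{4.1}$$
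Deleting $W$ gives the model of [1]. An LME is given by $\tau_i=e^{c_i}\xi_i$ for the margin constraints and by $W-\sum_i\ell_i\tau_ia_ia_i^\top$ for the matrix constraint. The $\xi$-components of $\phi$ vanish identically. So in the model of [1], MFCQ-LME-R holds at no point.

**Corollary 4.1.** *For (4.1), with or without $W$, every point of $\mathcal K$ is regular. Hence, for every coercive $C^1$ objective $F$, Algorithm 1 has a bounded penalty parameter, and all accumulation points are feasible and C-stationary. Almost surely, those that satisfy Guignard's condition are S-stationary.*

*Proof.* The map $A$ is onto, which gives nondegeneracy and Slater's condition. Suppose all $\tau_i$ vanish at a KKT point. Then $\xi=0$ and $w=0$. Also $W$ equals its own multiplier, so $W=0$. This leaves $\ell_iw_0\ge1$ for both labels, which is impossible. So some $\tau_i$ is positive.

If $h'^*v=0$, then $v$ lies in the kernel of the lower-level Hessian, so only its $w_0$-component $v_0$ can be nonzero. If also $\tau\circ Av=0$, then $\tau_i\ell_iv_0=0$ for all $i$, so $v=0$. Now apply Proposition 3.3(i) and Theorem 3.4. ∎

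The validation loss of [1] is undefined at $w=0$ and is not coercive. It meets our assumptions once a positive constant is added to its denominator and a small multiple of $\|z\|^2$ is added to the loss.

## 5 Conclusion

The constraint qualification of [1] excludes bilevel problems with continuous lower-level solutions. We have replaced it by regularity and Guignard's condition, which hold generically for smooth data, and we have allowed semidefinite constraints. Under Assumption 2.2 and for bounded iterates, these conditions give feasibility, a finite penalty parameter and almost sure S-stationarity.

The results concern a new algorithm. Example 2.4 shows that they cannot hold for (2.3) with arbitrary LMEs. Theorem 3.7 counts outer iterations only, and it bounds neither the final penalty parameter nor the cost of Step 3. For nonconvex $f$, all statements refer to (2.2) rather than (1.1). We report no numerical experiments.

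## References

[1] L. Huang, J. Nie, J. Wang, and S. Zhong. Bilevel optimization for hyperparameter learning in supporting vector machines.

[2] S. Ward, A. Zemkoho, and S. Ahipasaoglu. Mathematical programs with complementarity constraints and application to hyperparameter tuning for nonlinear support vector machines. arXiv:2504.13006, 2025.

[3] F. Facchinei, H. Jiang, and L. Qi. A smoothing method for mathematical programs with equilibrium constraints. *Math. Program.*, 85:107–134, 1999.

[4] X. Hu and D. Ralph. Convergence of a penalty method for mathematical programming with complementarity constraints. *J. Optim. Theory Appl.*, 123:365–390, 2004.

[5] M. Anitescu. Global convergence of an elastic mode approach for a class of mathematical programs with complementarity constraints. *SIAM J. Optim.*, 16:120–145, 2005.

[6] X. Bai, S. Zeng, and J. Zhang. Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772, 2026.

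[7] K. Wang and L. T. Biegler. Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints. arXiv:2603.23389, 2026.

[8] A. Nurkanović and S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835, 2025.

[9] Z. Hu, X. Liu, S. Zeng, and J. Zhang. Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888, 2026.

[10] C. Ding, D. Sun, and J. J. Ye. First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. *Math. Program.*, 147:539–579, 2014.

[11] G. Wachsmuth. Strong stationarity for optimization problems with complementarity constraints in absence of polyhedricity. *Set-Valued Var. Anal.*, 25:133–175, 2017.

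[12] T. Yan and M. Fukushima. Smoothing method for mathematical programs with symmetric cone complementarity constraints. *Optimization*, 60:113–128, 2011.

[13] T. Glad and E. Polak. A multiplier method with automatic limitation of penalty growth. *Math. Program.*, 17:140–155, 1979.

[14] T. A. de André and P. J. S. Silva. Exact penalties for variational inequalities with applications to nonlinear complementarity problems. *Comput. Optim. Appl.*, 47:401–429, 2010.

[15] Z. Lu and Y. Zhang. An augmented Lagrangian approach for sparse principal component analysis. *Math. Program.*, 135:149–193, 2012.

[16] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[17] E. H. Fukuda and B. F. Lourenço. Exact augmented Lagrangian functions for nonlinear semidefinite programming. *Comput. Optim. Appl.*, 71:457–482, 2018.

[18] L. Huang, J. Nie, J. Wang, and L. Xie. Lagrange multiplier expressions for matrix polynomial optimization and tight relaxations. arXiv:2506.12579, 2025.

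[19] F. J. Gould and J. W. Tolle. A necessary and sufficient qualification for constrained optimization. *SIAM J. Appl. Math.*, 20:164–172, 1971.

[20] D. Sun and J. Sun. Semismooth matrix-valued functions. *Math. Oper. Res.*, 27:150–169, 2002.

[21] X. Chen, H. Qi, and P. Tseng. Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems. *SIAM J. Optim.*, 13:960–985, 2003.

[22] G. Pataki. On the closedness of the linear image of a closed convex cone. *Math. Oper. Res.*, 32:395–412, 2007.

[23] S. Scholtes and M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Math. Oper. Res.*, 26:851–863, 2001.

[24] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

## Appendix: Proofs of Theorem 3.4 and Related Results

We use two known formulas. Both are written in an eigenbasis of $U$, with eigenvalues $u_i$.

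First, the matrix map $\sigma_\eta$ is $C^1$ [21]. Its derivative at $U$ multiplies $H_{ij}$ by
$$\Omega_{ij}=\frac{\sigma_\eta(u_i)-\sigma_\eta(u_j)}{u_i-u_j}\in[0,1],$$
where $\Omega_{ij}=\sigma_\eta'(u_i)$ if $u_i=u_j$. In particular, the derivative is self-adjoint.

Second, by [20], the directional derivative $\Pi'(U;H)$ has the entries
$$\frac{\max(u_i,0)+\max(u_j,0)}{|u_i|+|u_j|}\,H_{ij}\qquad\text{when }(u_i,u_j)\neq(0,0).$$
Its remaining block is $\Pi(QHQ)$, where $Q$ projects onto $\ker U$. For $(g,\lambda)\in\mathcal C$ and $U=\lambda-g$, comparing entries gives
$$\Lambda=\Pi'(U;\Lambda-G)\iff \lambda\circ G+g\circ\Lambda=0\ \text{ and }\ (QGQ,Q\Lambda Q)\in\mathcal C.\tag{A.1}$$

### Feasibility and boundedness of the penalty parameter

**Lemma A.1.** *Let $\bar z\in\mathcal K$, $\theta_k>0$ and $0<\eta_k\to0$. Suppose*
$$\sigma_{\eta_k}(U_k)\to\tau(\bar z),\qquad(\sigma_{\eta_k}(U_k)-U_k)/\theta_k\to g(\bar z).$$
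*Let $D_k$ be the derivative of $\sigma_{\eta_k}$ at $U_k$, and let $H_k\in\mathbb S$. If $(\theta_kD_kH_k,\ H_k-D_kH_k)\to(\mu,\nu)$, then $(\mu,\nu)$ is a C-pair at $\bar z$.*

*Proof.* Along a subsequence, eigenbases of $U_k$ converge to a common eigenbasis of $g(\bar z)$ and $\tau(\bar z)$. Before the limit, the two entries in position $(i,j)$ are $\theta_k\Omega_{ij}H_{ij}$ and $(1-\Omega_{ij})H_{ij}$. The eigenvalues $i$ and $j$ of $\sigma_{\eta_k}(U_k)$ differ by $\Omega_{ij}(u_i-u_j)$. Those of $(\sigma_{\eta_k}(U_k)-U_k)/\theta_k$ differ by $(\Omega_{ij}-1)(u_i-u_j)/\theta_k$. Passing to the limit,
$$\mu_{ij}\nu_{ij}\ge0,\qquad(g_i-g_j)\mu_{ij}+(\tau_i-\tau_j)\nu_{ij}=0 .$$
The first relation gives the sign condition. For compatibility there are three cases.

- If $\tau_i,\tau_j>0$, then eventually $u_i,u_j>\eta_k$, so $\Omega_{ij}=1$. Thus $\nu_{ij}=0$, and $g_i=g_j=0$.
- If $g_i,g_j>0$, then eventually $u_i,u_j<0$, so $\Omega_{ij}=0$. Thus $\mu_{ij}=0$, and $\tau_i=\tau_j=0$.
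- Otherwise $g_i=\tau_j=0$, after exchanging $i$ and $j$ if needed. The second relation then reads $g_j\mu_{ij}=\tau_i\nu_{ij}$.

In each case $(g_i+g_j)\mu_{ij}=(\tau_i+\tau_j)\nu_{ij}$. ∎

Put $\Phi_\eta(z,\lambda)=\big(h-A^*\lambda,\ \lambda-\sigma_\eta(\lambda-g)\big)$, with $\sigma_0=\Pi$. The zeros of $\Phi_0$ are the solutions of (1.2).

**Lemma A.2.** *If $\bar z$ is regular, there is $C$ such that $\operatorname{dist}(w,\Phi_0^{-1}(0))\le C\|\Phi_0(w)\|$ for all $w$ near $\bar w=(\bar z,\tau(\bar z))$.*

*Proof.* Let $D$ be the derivative of $\sigma_\eta$ at $\lambda-g$. Then
$$\Phi_\eta'(w)^*(v,H)=\big(h'^*v+g'^*DH,\ \ H-DH-Av\big).$$
We claim that for some $C$, this has norm at least $2/C$ for all unit vectors $(v,H)$, all $w$ in a closed ball around $\bar w$, and all small $\eta>0$. Otherwise it tends to zero along a sequence with $w\to\bar w$ and $\eta\to0$. Along a subsequence, $v$, $DH$ and $H-DH$ converge. By Lemma A.1 with $\theta_k=1$, the limits give a solution $(v,\mu)$ of (3.2) for which $(\mu,Av)$ is a C-pair. It is nonzero because $H\to\mu+Av$. This contradicts regularity.

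For $w$ near $\bar w$ and small $\eta$, let $w_\eta$ minimize $\|\Phi_\eta(\cdot)\|+\|\cdot-w\|/C$ over the ball. Then $\|w_\eta-w\|\le C\|\Phi_\eta(w)\|$, so $w_\eta$ is interior. If $\Phi_\eta(w_\eta)\ne0$, the gradient of $\|\Phi_\eta\|$ there has norm at least $2/C$, which contradicts minimality. So $\Phi_\eta(w_\eta)=0$. Now let $\eta\to0$ and take a limit point of $w_\eta$. ∎

**Lemma A.3.** *Let $z^k\to\bar z$, $\theta_k\to\infty$ and $r_k=\|R_{\theta_k}(z^k)\|\to0$. Then $\bar z\in\mathcal K$, and $\lambda^k=\Pi(\tau(z^k)-\theta_kg(z^k))$ tends to $\tau(\bar z)$. If $\bar z$ is regular, then $\rho(z^k)=O(r_k)$.*

*Proof.* Put $e^k=\tau(z^k)-\lambda^k$ and $\tilde g^k=g(z^k)-e^k/\theta_k$. Then $(\tilde g^k,\lambda^k)\in\mathcal C$, so
$$\langle g(z^k),\lambda^k\rangle=\langle e^k,\lambda^k\rangle/\theta_k\le\|\tau(z^k)\|^2/(4\theta_k).$$
Choose $\hat y$ with $g(\bar x,\hat y)\succ0$. Since $A^*\lambda^k\to h(\bar z)$, the numbers
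$$\langle g(x^k,\hat y),\lambda^k\rangle=\langle g(z^k),\lambda^k\rangle+(\hat y-y^k)^\top A^*\lambda^k$$
are bounded above. Hence $\{\lambda^k\}$ is bounded and $\tilde g^k\to g(\bar z)$. Every limit point of $\lambda^k$ solves (1.2) at $\bar z$, so it equals $\tau(\bar z)$.

Now let $\bar z$ be regular. Let $\delta_k$ be the distance from $(z^k,\lambda^k)$ to $\Phi_0^{-1}(0)$. Since $\lambda^k=\Pi(\lambda^k-\tilde g^k)$, Lemma A.2 gives
$$\delta_k\le C\big(r_k+\|e^k\|/\theta_k\big).$$
The map $(z,\lambda)\mapsto\tau(z)-\lambda$ is locally Lipschitz, and it vanishes on $\Phi_0^{-1}(0)$ because $\tau$ is an LME. So $\|e^k\|=O(\delta_k)$. As $\theta_k\to\infty$, we obtain $\delta_k=O(r_k)$. Finally, $\rho$ is locally Lipschitz and vanishes on $\mathcal K$. ∎

**Proof of Theorem 3.4(i).** By (3.3), every candidate $w$ of iteration $t$ satisfies
$$E_{\theta_t}(z^t)\le E_{\theta_t}(w)+2a/t^2.\tag{A.2}$$
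If $\theta_t$ is eventually constant, then Step 4 gives $\rho(z^t)\le t^{-2}$ for large $t$, and the claim follows. Otherwise $\theta_t\to\infty$. Taking $w=z^0$ gives $\|R_{\theta_t}(z^t)\|=O(\theta_t^{-2})$, and Lemma A.3 applies. ∎

**Proof of Theorem 3.4(ii).** Let $D_t$ be the derivative of $\sigma_{\eta_t}$ at $U_t=\tau(z^t)-\theta_tg(z^t)$. With all maps evaluated at $z^t$, put
$$v_t=-\frac{\theta_t^2\tilde R_t}{\sqrt{\|\tilde R_t\|^2+\eta_t^2}},\qquad\mu_t=\theta_tD_tAv_t,\qquad\nu_t=Av_t-\mu_t/\theta_t .$$
Then
$$\nabla F-\nabla P_t=h'^*v_t+g'^*\mu_t-\tau'^*\mu_t/\theta_t=\phi'^*v_t+g'^*\mu_t+\tau'^*\nu_t.\tag{A.3}$$

Suppose all accumulation points are regular and $\theta_t\to\infty$. Take a subsequence on which $\theta_t$ is doubled and $z^t\to\bar z$. On it, Step 4 and Lemma A.3 give
$$\theta_t^2\eta_t=t^{-2}<\rho(z^t)=O(\|R_{\theta_t}(z^t)\|).$$
Since $\|\tilde R_t-R_{\theta_t}\|\le a\eta_t$, it follows that $\eta_t=o(\|\tilde R_t\|)$. Thus $\|v_t\|/\theta_t^2\to1$.

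Divide (A.3) by $\|(v_t,\mu_t)\|$, which tends to infinity. The left side tends to zero. Along a further subsequence, we obtain a nonzero solution $(v,\mu)$ of (3.2), and the normalized $\nu_t$ tends to $Av$. By Lemma A.3, $\sigma_{\eta_t}(U_t)\to\tau(\bar z)$, and hence $(\sigma_{\eta_t}(U_t)-U_t)/\theta_t\to g(\bar z)$. Lemma A.1 shows that $(\mu,Av)$ is a C-pair. This contradicts regularity.

Now suppose $\theta_t=\theta$ for large $t$. The bound on $\rho$ follows from Step 4. By (A.2) with $w=z^{t-1}$, the values $E_\theta(z^t)$ are nonincreasing up to summable errors, so they converge. By (i), $R_\theta(z^t)\to0$, so $F(z^t)$ converges.

The sequence $(v_t,\mu_t,\nu_t)$ is bounded. Along a subsequence converging to $z^*\in\mathcal K$, we have $U_t\to\tau(z^*)-\theta g(z^*)$, so Lemma A.1 applies. Passing to the limit in (A.3) proves that $z^*$ is C-stationary. ∎

### Strong stationarity

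The argument for part (b) of the next lemma is related to the closedness criteria in [22].

**Lemma A.4.** *Let Guignard's condition hold at $z^*\in\mathcal K$, and put $\mathcal Y=B\mathcal D=B\mathcal N\cap\Delta$. Then $L^*=\mathcal M$, and:*

*(a) every extreme point of the compact convex set $\mathcal Y$ lies in $\mathcal C$;*

*(b) there is $C$ with $\operatorname{dist}(d,\mathcal D)\le C\,V(d)$ for all $d$.*

*Proof.* We have $\mathcal M\subseteq L^*\subseteq T^*\subseteq\mathcal M$. Hence $L^*=\mathcal M$, and $L$ is the closed convex hull of $T$.

(a) The identity $\tau=\Pi(\tau-g)$ holds on $\mathcal K$. Differentiating it along tangent sequences and using (A.1) gives $BT\subseteq\mathcal C$. The set $\mathcal Y_1=\{Y\in B\mathcal N\cap\mathcal C:\operatorname{tr}Y=1\}$ is compact and lies in a hyperplane that misses the origin. So the convex cone it generates is closed. That cone contains $BT$, and therefore $BL$. Thus $\mathcal Y=\operatorname{conv}(\mathcal Y_1\cup\{0\})$, which proves (a).

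(b) Choose $d_0\in L$ such that $Bd_0$ has maximal rank. Let $\mathcal E\subseteq\mathbb S^2$ consist of the matrices whose range lies in that of $Bd_0$. Then $BL\subseteq\mathcal E$. Let $e(d)$ be the distance from $Bd$ to the semidefinite cone.

For $Y\in\mathcal E^\perp$ we have $B^*Y\in L^*=\mathcal M$. So there is $Y'\succeq0$ with
$$\langle Y,Bd\rangle=\langle Y',Bd\rangle\ge-\|Y'\|\,e(d)\qquad\text{for all }d\in\mathcal N .$$
Apply this to a basis of $\mathcal E^\perp$ and to its negative. It gives $\operatorname{dist}(Bd,\mathcal E)=O(e(d))$ on $\mathcal N$.

We now move an arbitrary $d$ into $\mathcal D$ in four steps, each of length $O(V(d))$.

1. Project onto $\mathcal N$.
2. Project onto the subspace $\mathcal N\cap B^{-1}\mathcal E$. The estimate above bounds this step.
3. Add a nonnegative multiple of $d_0$ to reach a point $d_1\in L$. A multiple of size $O(V(d))$ suffices, since $Bd_0$ is positive definite on its range.
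4. We have $\vartheta=\operatorname{tr}Bd_1\le1+O(V(d))$. If $\vartheta>1$, subtract $(1-1/\vartheta)B^\dagger Bd_1$, whose norm is at most $\|B^\dagger\|(\vartheta-1)$. ∎

**Lemma A.5.** *Let $Z,\theta,\kappa$ be as in Theorem 3.7, and put $M=\kappa^3$. There are $r\in(0,1)$ and a power $s\le1/(2M)$ of $1/2$ with the following property. Let $z^*\in Z$ be a $\kappa$-trap, let $k$ be the rank of its projector $Q$, and let $\|z-z^*\|\le r$. Then, with probability at least $1/2$ over $\zeta$,*
$$E_\theta\big(z+s\,d(z,k,M,\zeta)\big)\le E_\theta(z)-s/(4\kappa).\tag{A.4}$$
*In the Lipschitz case of Theorem 3.7, one can take $r,s\ge(\kappa\Gamma)^{-c}$.*

*Proof.* We write $X\lesssim Y$ if $X\le\kappa^{c}Y$ for an absolute constant $c$. Let $\omega$ be a nondecreasing modulus of continuity of the derivatives in Definition 3.6(d) within distance one of $Z$, with $\omega(r)\ge r$. We assume that $\omega(r)$ and $\omega(2Ms)$ are below a suitable fixed negative power of $\kappa$. The final choice will ensure this.

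The objects $B,V,\mathcal N,\mathcal D,\mathcal Y$ refer to $z^*$. By C-stationarity, there is $Y^F$ with $\nabla F(z^*)^\top d=\langle Y^F,Bd\rangle$ on $\mathcal N$. Together with Definition 3.6(a), this gives $k\ge1$. Note that $\|\zeta\|\le\kappa$, and that $\|Y\|\le1$ on $\Delta$.

*Step 1: perturbation.* The matrices $\tau-g$ at $z$ and $z^*$ differ by at most $2\kappa r\le1/(4\kappa)$. By the spectral gap and the Davis–Kahan theorem, the two projectors differ by $\lesssim r$. So the objectives of (3.4) at $z$ and at $z^*$ differ by $\lesssim\omega(r)$ on $\|d\|\le M$. Hence $d=d(z,k,M,\zeta)$ is $\delta$-optimal for the problem at $z^*$, where $0<\delta\lesssim\omega(r)$ does not depend on $\zeta$.

*Step 2: exact penalization.* The linear function
$$l(d')=\nabla F(z^*)^\top d'+\langle\zeta,Bd'\rangle/M$$
is $2\kappa$-Lipschitz, and it equals $\langle Y^F+\zeta/M,Bd'\rangle$ on $\mathcal N$. So its minimum $l^*$ over $\mathcal D$ is attained at a point $B^\dagger Y$ with $Y\in\mathcal Y$. That point has norm at most $\kappa\le M$.

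Let $\hat d$ be the projection of $d$ onto $\mathcal D$. By Definition 3.6(b),
$$l(\hat d)+(M-2\kappa^2)V(d)\le l(d)+MV(d)\le l^*+\delta .$$
Since $l(\hat d)\ge l^*$ and $M-2\kappa^2\ge\kappa$, we get $\|d-\hat d\|\le\delta$ and $l(\hat d)\le l^*+\delta$.

*Step 3: isolation.* The function
$$J(\zeta)=\min_{Y\in\mathcal Y}\langle MY^F+\zeta,Y\rangle$$
is concave and 1-Lipschitz. Let $\mathcal Y(\zeta)$ be the set of $M\delta$-minimizers. It contains $B\hat d$. Let $e_i$ be a vector of the basis used to draw $\zeta$, and put $\beta=\sqrt{M\delta}$. For $Y,Y'\in\mathcal Y(\zeta)$,
$$J(\zeta-\beta e_i)\le J(\zeta)+\beta^2-\beta Y_i,\qquad J(\zeta+\beta e_i)\le J(\zeta)+\beta^2+\beta Y_i' .$$
Adding these, and then exchanging $Y$ and $Y'$, gives
$$|Y_i-Y_i'|\le2\beta+J_i(\zeta)/\beta,\qquad J_i(\zeta):=2J(\zeta)-J(\zeta+\beta e_i)-J(\zeta-\beta e_i)\ge0 .$$

Fix the other coordinates, and put $j(\zeta_i)=J(\zeta)-J(\zeta-\beta e_i)$. Then $|j|\le\beta$ and $J_i=j(\zeta_i)-j(\zeta_i+\beta)$. Hence
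$$\frac12\int_{-1}^1J_i\,d\zeta_i=\frac12\Big(\int_{-1}^{-1+\beta}j-\int_1^{1+\beta}j\Big)\le\beta^2 .$$
There are at most $\kappa$ coordinates. So the diameter of $\mathcal Y(\zeta)$ is bounded by a nonnegative random variable with mean at most $3\kappa\beta$. By Markov's inequality, the diameter is at most $6\kappa\beta$ with probability at least $1/2$. We work on this event.

Let $Y^\circ$ be an extreme point of $\mathcal Y$ that attains $J(\zeta)$. By Lemma A.4(a), $Y^\circ\in\mathcal C$. Put $d^\circ=\hat d+B^\dagger(Y^\circ-B\hat d)$. Then $d^\circ\in\mathcal N$ and $Bd^\circ=Y^\circ$. Moreover,
$$\|d-d^\circ\|\le\delta+6\kappa^2\beta\lesssim\sqrt{\omega(r)},$$
so $\|d^\circ\|\le2M$. Since $l(d^\circ)=l^*$, Definition 3.6(a) gives
$$\nabla F(z^*)^\top d^\circ\le-1/\kappa+2\|\zeta\|/M\le-1/(2\kappa).$$

*Step 4: descent.* Put $G=g'(z^*)d^\circ$, $\Lambda=\tau'(z^*)d^\circ$ and $U_s=\tau(z^*)-g(z^*)+s(\Lambda-G)$. By (A.1) and (3.5), the pair $(\Pi(U_s)-U_s,\ \Pi(U_s))\in\mathcal C$ is within $\lesssim s^2$ of $(g(z^*)+sG,\ \tau(z^*)+s\Lambda)$.

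Taylor's formula now shows that, at $z^*+sd^\circ$, both $\|\phi\|$ and $\operatorname{dist}((g,\tau),\mathcal C)$ are $\lesssim s\,\omega(2Ms)$. By the second expression for $R_\theta$ in (2.4), so is $\|R_\theta\|$. Therefore
$$E_\theta(z^*+sd^\circ)-E_\theta(z^*)+s/(2\kappa)\lesssim s\,\omega(2Ms).$$
Within distance one of $z^*$, the function $E_\theta$ has Lipschitz constant $\lesssim1$. So, for an absolute constant $c_0$,
$$E_\theta(z+sd)\le E_\theta(z)-\frac s{2\kappa}+\kappa^{c_0}\Big(s\,\omega(2Ms)+s\sqrt{\omega(r)}+r\Big).$$

Choose a power $s$ of $1/2$, and then $r$, such that
$$\kappa^{c_0}\omega(2Ms)\le\frac1{8\kappa},\qquad\kappa^{c_0}\Big(\sqrt{\omega(r)}+\frac rs\Big)\le\frac1{8\kappa}.$$
After enlarging $c_0$, these inequalities imply all the smallness conditions used above. This proves (A.4). If $\omega(r)=\Gamma r$, they can be met with $r,s\ge(\kappa\Gamma)^{-c}$. ∎

**Proof of Theorem 3.7.** Take $r,s,M$ from Lemma A.5. The indices with $\theta_t=\theta$ form an interval. If it is nonempty, let $t_0$ be its first element. Call an index $t$ *active* if it is counted in the theorem, $t>t_0$ and $t\ge1/s$. At most $2/s$ counted indices are not active.

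Whether $t$ is active is determined before $\zeta^t$ is drawn. At an active index, Step 2 of the algorithm uses the values $s$ and $M$ and every $k$. So, with conditional probability at least $1/2$, some candidate $w$ satisfies $E_\theta(w)\le E_\theta(z^{t-1})-s/(4\kappa)$. Call such an index *successful*.

By (A.2), $E_\theta(z^{t_0})\le F(z^0)+2a$. At each later index of the interval, $E_\theta$ changes by at most $2a/t^2$, and by at most $2a/t^2-s/(4\kappa)$ if the index is successful. We have $E_\theta\ge\inf F$ and $\sum_{t\ge2}t^{-2}<1$. So every run has at most $4\kappa(F(z^0)-\inf F+4a)/s$ successful indices. The expected number of active indices is at most twice the expected number of successful ones. This gives the bound. ∎

**Proof of Theorem 3.4(iii).** Let $Z$ range over the balls of integer radius centered at the origin, and let $\theta,\kappa$ range over the admissible powers of two. There are countably many triples. So almost surely all the counts in Theorem 3.7 are finite.

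Consider such a run, with $\theta_t=\theta$ for large $t$. Let $z^*$ be an accumulation point that satisfies Guignard's condition. It is C-stationary by (ii). Suppose it is not S-stationary. Then $\nabla F(z^*)\notin\mathcal M=L^*$, so after scaling there is $d\in\mathcal D$ with $\nabla F(z^*)^\top d<0$. By Lemma A.4(b), $z^*$ is a $\kappa$-trap for all large $\kappa$. The iterates then enter some neighborhood of $z^*$ only finitely often, which is a contradiction. ∎

### The constraint qualifications

**Proof of Proposition 3.3.** (i) Let $(v,\mu)$ solve (3.2), with $(\mu,Av)$ a C-pair. The $y$-component of (3.2) is $\nabla^2_{yy}f\,v+A^*\mu=0$. Multiplying by $v$ and using (3.1) gives
$$0=v^\top\nabla_{yy}^2f\,v+\frac14\sum_{i,j}(\tau_i+\tau_j)(g_i+g_j)W_{ij}^2+\langle Y_1,Y_2\rangle .$$
All three terms are nonnegative, so they vanish. The first gives $\nabla^2_{yy}f\,v=0$, hence $A^*\mu=0$. The second gives $g\circ\mu=0$. By nondegeneracy, $\mu=0$. Then $h'^*v=0$ and $\tau\circ Av=0$, so $v=0$.

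(ii) Regularity is immediate. Let
$$\hat{\mathcal N}=\{(d,\Lambda):h'd=A^*\Lambda,\ \ \tau\circ g'd+g\circ\Lambda=0\},\qquad\hat B(d,\Lambda)=\big(Q(g'd)Q,\ Q\Lambda Q\big).$$
Suppose a vector $q$ and a pair $Y\in(Q\mathbb SQ)^2$ satisfy $q^\top d=\langle Y,\hat B(d,\Lambda)\rangle$ on $\hat{\mathcal N}$. By linear algebra, there are $v$ and $W$ such that the pair $(\mu,\nu)$ in (3.1) satisfies
$$q=h'^*v+g'^*\mu,\qquad\nu=Av.\tag{A.5}$$
For $q=0$, MPEC-LICQ forces $Y=0$. So $\hat B$ maps $\hat{\mathcal N}$ onto $(Q\mathbb SQ)^2$.

Let $(d,\Lambda)\in\hat{\mathcal N}$ with $\hat B(d,\Lambda)\in\mathcal C$. By (A.1), $\Phi_0(z+sd,\ \tau(z)+s\Lambda)=o(s)$ as $s\downarrow0$. Lemma A.2 then gives $d\in T$.

Now take $q\in T^*$. By the last paragraph, $q^\top d=0$ on the kernel of $\hat B$ in $\hat{\mathcal N}$. So $q^\top d=\langle Y,\hat B(d,\Lambda)\rangle$ on $\hat{\mathcal N}$ for some $Y\in(Q\mathbb SQ)^2$. Testing with preimages of $(X,0)$ and $(0,X)$, where $0\preceq X\in Q\mathbb SQ$, shows that $Y\succeq0$. Since $h'^*v=\phi'^*v+\tau'^*Av$, (A.5) gives $q\in\mathcal M$.

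(iii) We use transversality, as [23] does in the scalar case. The set $\mathcal C$ is the union of finitely many smooth manifolds $\{(\Pi(U)-U,\Pi(U))\}$, on each of which every block of $U$ has fixed inertia. By (A.1), the tangent space at $(g,\lambda)$ is
$$\{(G,\Lambda):\ \lambda\circ G+g\circ\Lambda=0,\ \ QGQ=Q\Lambda Q=0\}.$$
By (3.1), its orthogonal complement is the space of compatible pairs.

MPEC-LICQ for the perturbed problem therefore says that the map
$$(z,\lambda)\mapsto(h-u-A^*\lambda,\ g-C,\ \lambda)$$
is transversal to the product of $\{0\}$ with each of these manifolds. As a function of $(z,\lambda,u,C)$, this map is a submersion. The parametric transversality theorem gives the claim. ∎

**Proof of Proposition 3.5.** Take $q\in T^*\setminus\mathcal M$. Then $-q$ is a regular normal to $\mathcal K$ at $z^*$. By [24, Theorem 6.11], there is a $C^1$ function $H$ on $\mathbb R^{n+p}$ with $\nabla H(z^*)=-q$ whose maximum over $\mathcal K$ is attained only at $z^*$. Put
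$$F(z)=\exp\big(H(z^*)-H(z)\big)+\|z-z^*\|^2 .$$
This function is coercive, and $z^*$ is its unique minimizer on $\mathcal K$. Since $\nabla F(z^*)=q$, the point $z^*$ is not S-stationary.

If $z^0=z^*$, then $F(z^t)\le F(z^*)+a/t^2$, so the iterates are bounded. By Theorem 3.4(i), every accumulation point lies in $\mathcal K$. Its value is at most $F(z^*)$, so it equals $z^*$. ∎
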